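\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On unit independent values for cooperative games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a cost is shared by treating each quota unit (say, each square meter of a building) as a player, the bills may depend on the unit in which the quotas are measured. In this paper we study the values for which they do not. Among the efficient and linear values for games with a priori unions that are symmetric among unions and respect desirability within unions, the unit independent ones are exactly those built, with non-negative weights, by sampling players with replacement. If independence is required both when the units of an owner are substitutes and when they are complements, this infinite-dimensional family collapses: given the relative sizes of the $m$ unions, the division within each union has exactly $3^{m-1}$ non-negative parameters. For games without unions, efficiency, linearity and the two forms of unit independence characterize the affine combinations of the Shapley value and the equal division value.
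\end{abstract}

\noindent\textbf{Keywords:} cooperative games, a priori unions, quota units, replication, egalitarian Shapley values.

\section{Introduction}

Agents who share a cost often hold different quotas in the common project. A simple way to take quotas into account is to regard every quota unit as a player, apply a symmetric value, and charge each agent for the units that he owns. The result should not depend on whether the quotas are written in square meters or in square decimeters.

Alonso-Meijide et al. (2020) use this procedure to share the cost of an elevator. They apply the equal division value, the equal surplus division value (Driessen and Funaki, 1991), and four extensions of these values to games with a priori unions in the sense of Owen (1977). Two of the six values give absurd bills, and for one of them they suggest that the failure of the quotient game property may be responsible. We observe that those bills depend on the unit of area and diverge as it shrinks, and that the quotient game property does not prevent this. We therefore ask which values are independent of the unit.

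The splitting of players is an old idea. It leads from the Shapley value (Shapley, 1953) to its weighted versions; see Kalai and Samet (1987) and Besner (2018). Knudsen and {\O}sterdal (2012) and Han et al. (2020) study whether one agent can gain by splitting. A change of unit is different, since all the players are split into the same number of parts; for instance, equal division is unaffected by it, although an agent who splits alone changes his share. Abe (2026) uses such a uniform replication to axiomatize a measure of concentration of power. Outside game theory, Levin and Chandrasekaran (2025) exploit the link between duplicating coordinates and sampling with replacement. We do not know of an earlier classification of the values that are invariant under uniform replication.

For a fixed player set, the efficient, linear and symmetric values are well understood (Ruiz et al., 1998), as are those that also satisfy desirability and non-negativity (Casajus, 2012; Malawski, 2013; Radzik and Driessen, 2013). Prominent among them are the egalitarian Shapley values of Joosten (1996), the convex combinations of the Shapley value and equal division. They are characterized through monotonicity in van den Brink et al. (2013) and Casajus and Huettner (2014), and through a condition on null players in Casajus and Huettner (2013). Recently, Gon\c{c}alves-Dosantos et al. (2026) have characterized all the affine combinations by efficiency, linearity, symmetry and null player neutrality. We reach this last family without any axiom on null players, marginal contributions or monotonicity. The closest relatives of our results with unions are the integral representation of semivalues in Dubey et al. (1981) and the description of type-symmetric values of non-atomic games as random path values in Haimanko (2000). We borrow from them the idea of representing a value by a measure on participation probabilities.

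In Section 2 we revisit the elevator problem. In Section 3 we characterize the unit independent values that are linear, symmetric among unions and respect desirability within unions. For games without unions, we also find all the additive and unit independent values that never give a negative bill in a monotonic game. In Section 4 we require independence under both natural conventions for the game among quota units. This leaves the affine combinations of the Shapley value and equal division among linear values without unions and, under the axioms of Section 3, a family with finitely many parameters for each vector of relative sizes of the unions. Section 5 contains some final remarks.

\section{An example}

We take the data from Alonso-Meijide et al. (2020). A building has one apartment of 180 m$^2$ on the first floor, two of 100 and 90 m$^2$ on the second, and three of 60 m$^2$ on the third. The floors are the unions, and an elevator costs 120 (thousands of euros). The stand-alone costs of the first, second and third floors are 80, 90 and 100. An apartment, or a single quota unit, has the same stand-alone cost as its floor.

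Let $v$ be a game on a set $N$ of $n$ players with unions $P_1,\dots,P_m$, and let $i$ belong to the union $P_k$, of size $p_k$. The six values considered in that paper are
\begin{align*}
ED_i&=\frac{v(N)}{n}, & ESD_i&=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{n},\\
ED^U_i&=\frac{v(N)}{mp_k}, & ESD1^U_i&=\frac{v(P_k)}{p_k}+\frac{v(N)-\sum_{l}v(P_l)}{mp_k},
\end{align*}
\begin{align*}
ESD2^U_i&=ESD1^U_i+v(i)-\frac{\sum_{j\in P_k}v(j)}{p_k},\\
ESD3^U_i&=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{mp_k}.
\end{align*}

Suppose that the players are the quota units and that there are $d$ of them per square meter. The first-floor apartment then pays $432/11-1800d$ under $ESD$ and $40-2100d$ under $ESD3^U$. Table \ref{table1} shows its bill for three choices of the unit.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|r|r|r|}
\hline
Unit & 10 m$^2$ & 1 m$^2$ & 1 dm$^2$ \\ \hline
$ED$ & 39.27 & 39.27 & 39.27 \\ \hline
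$ED^U$ & 40 & 40 & 40 \\ \hline
$ESD$ & $-140.73$ & $-1760.73$ & $-179960.73$ \\ \hline
$ESD1^U$, $ESD2^U$ & 30 & 30 & 30 \\ \hline
$ESD3^U$ & $-170$ & $-2060$ & $-209960$ \\ \hline
\end{tabular}
\end{center}
\caption{Bill of the first-floor apartment}
\label{table1}
\end{table}

The good behavior of $ESD2^U$ is an accident of the data. Raise the stand-alone cost of the 90 m$^2$ apartment, and with it that of its units and of its floor, to 91. Under $ESD2^U$ its neighbor now pays a constant minus $900d/19$, which diverges too.

In these computations a set of quota units bears the cost of every apartment that it meets, so the units of an owner are substitutes. One could instead count an apartment only when all its units are present, so that they are complements. We deal with the first convention in Section 3 and with both in Section 4.

\section{Unit independent values for TU-games with a priori unions}

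In this section we define unit independence and describe the values that satisfy it. We begin with the notation.

A TU-game is a pair $(N,v)$, where $N$ is a non-empty set of $n<\infty$ players taken from an infinite universe and $v:2^N\to\mathbb{R}$ has $v(\emptyset)=0$. It is monotonic if $v(S)\le v(T)$ whenever $S\subseteq T$. Players $i,j$ are indistinguishable if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. The dual game is $v^*(S)=v(N)-v(N\setminus S)$. For $T\ne\emptyset$, the unanimity game $u_T$ is the indicator of the coalitions that contain $T$, so $u_T^*$ is the indicator of those that meet $T$. Each of these two families is a basis of the space of games on $N$.

A TU-game with a priori unions is a triplet $(N,v,P)$, where $P=(P_1,\dots,P_m)$ is a partition of $N$.\footnote{We allow values to depend on the labels of the unions. The parameters in our theorems are unique, so the values that do not depend on the labels are those whose parameters are permuted along with them.} We write $M=\{1,\dots,m\}$ and $P_B=\bigcup_{l\in B}P_l$ for $B\subseteq M$. The quotient game on $M$ is $(v/P)(B)=v(P_B)$. The \emph{size vector} of $P$ is $p=(|P_l|)_{l\in M}$, its \emph{profile} is $w=p/n$, and the \emph{type} of a coalition $S$ is $(|S\cap P_l|)_{l\in M}$. The size vectors with a given profile are the positive integer multiples of the smallest one, which we denote by $p^0$.

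A value $g$ assigns to every $(N,v,P)$ a vector $g(N,v,P)\in\mathbb{R}^N$ whose coordinates add up to $v(N)$; thus efficiency is part of the definition. Values for TU-games without unions correspond to the case $m=1$. Such a value is symmetric if it treats indistinguishable players equally. The Shapley value $Sh$ is the linear value that divides one unit equally among the members of $T$ in $u_T$; it does the same in $u_T^*$.

Quotients of vectors, and expressions such as $1-x$, are taken coordinatewise, and $e_k$ is the $k$-th unit vector. We put $z^r=\prod_l z_l^{r_l}$, where $0^0=1^\infty=1$ and $a^\infty=0$ for $0\le a<1$.

For an integer $d\ge1$, a \emph{$d$-refinement} of $N$ is a map $\pi:N'\to N$ such that $|\pi^{-1}(i)|=d$ for all $i\in N$. It induces the game $v^\pi(S)=v(\pi(S))$ and the partition $P^\pi=(\pi^{-1}(P_l))_{l\in M}$. Notice that it preserves the profile and the quotient game.

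\bigskip\noindent\textbf{Unit independence (UI).} A value $g$ satisfies unit independence if, for all $(N,v,P)$, all $d\ge1$, all $d$-refinements $\pi:N'\to N$ and all $i\in N$,
\[
\sum_{j\in\pi^{-1}(i)}g_j(N',v^\pi,P^\pi)=g_i(N,v,P).
\]

Dividing the unit by $d$ replaces the game among quota units by a $d$-refinement of it, so UI says exactly that the bills never depend on the unit. The case $d=1$ says that the names of the players are irrelevant. In particular, indistinguishable members of a union receive the same amount. We also use three standard properties.

\bigskip\noindent\textbf{Linearity (LIN).} For all $N$ and $P$, the map $v\mapsto g(N,v,P)$ is linear.

\bigskip\noindent\textbf{Symmetry among unions (SAU).} If $k,l\in M$ are indistinguishable in $v/P$, then $\sum_{i\in P_k}g_i(N,v,P)=\sum_{i\in P_l}g_i(N,v,P)$.

\bigskip\noindent\textbf{Desirability within unions (DWU).} If $i,j\in P_k$ and $v(S\cup i)\ge v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $g_i(N,v,P)\ge g_j(N,v,P)$.

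\bigskip Our arguments deal with one profile $w$ and one index $k\in M$ at a time. Once these are fixed, we write $g_{ij}(v)=g_i(N,v,P)-g_j(N,v,P)$ for distinct $i,j\in P_k$, and
\[
D=\{x\in(\mathbb{Q}\cap[0,1])^M : 0<x_k<1\}.
\]

\begin{lem}\label{basic}
Let $g$ satisfy LIN and UI, and fix $w$ and $k$.
\begin{itemize}
\item[(a)] For each size vector $p$ of profile $w$ with $p_k\ge2$ there are real numbers $\beta_p(s)$ such that
\[
g_{ij}(v)=\frac1{p_k}\sum_s\beta_p(s)\Delta_s(v).
\]
Here $s$ runs over the types of the subsets of $N\setminus\{i,j\}$, and $\Delta_s(v)$ is the average of $v(S\cup i)-v(S\cup j)$ over the subsets $S$ of type $s$. If $g$ satisfies DWU, then $\beta_p\ge0$.
\item[(b)] There is a function $H:D\to\mathbb{R}$ such that $t_k\,g_{ij}(u_T^*)=H(t/p)$ whenever $T$ has type $t$, $i\in P_k\cap T$ and $j\in P_k\setminus T$. It determines all the differences $g_{ij}$ within $P_k$ in games of profile $w$.
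\end{itemize}
\end{lem}

\begin{proof}
(a) The functional $g_{ij}$ vanishes on the common kernel of the functionals $v\mapsto v(S\cup i)-v(S\cup j)$, so it is a linear combination of them. The coefficient corresponding to $S$ is the value of $g_{ij}$ at the indicator of the single coalition $S\cup i$. It depends only on $p$ and on the type of $S$, and it is non-negative under DWU.

(b) The number $t_k\,g_{ij}(u_T^*)$ depends only on $(t,p)$. A $d$-refinement turns $u_T^*$ into $u^*_{\pi^{-1}(T)}$ and, by UI, each copy of a player gets $1/d$ of what that player got. Hence the number is the same for $(t,p)$ and $(dt,dp)$. Two size vectors of profile $w$ have a common multiple, so it depends only on $t/p$. Finally, $g_{ij}(u_T^*)=0$ if $T$ contains both or none of $i,j$, and the games $u_T^*$ form a basis.
\end{proof}

Let $(a)_b=a(a-1)\cdots(a-b+1)$. Since $\Delta_s(u_T^*)$ is the proportion of the sets $S$ of type $s$ that do not meet $T$, the lemma gives, for $x=t/p$ and $z=1-x$,
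\begin{equation}\label{kernel}
\frac{H(x)}{x_k}=\sum_s\beta_p(s)\kappa_p(z,s),\qquad
\kappa_p(z,s)=\frac{(z_kp_k-1)_{s_k}}{(p_k-2)_{s_k}}\prod_{l\ne k}\frac{(z_lp_l)_{s_l}}{(p_l)_{s_l}}.
\end{equation}

We now construct unit independent values. Let $R_k$ be the set of vectors $r\in\{0,1,\dots,\infty\}^M$ with $r_k<\infty$. Given $r\in R_k$, make $r_l$ independent uniform draws with replacement from each union $P_l$, taking the whole of $P_l$ if $r_l=\infty$. Let $X_r$ be the set of players drawn.

\begin{defin}\label{sampling}
For each profile $w$, choose a linear and symmetric value $\varphi^w$ for the games on $M$ and, for each $k\in M$, weights $\mu_k^w:R_k\to\mathbb{R}$ with $\sum_r|\mu_k^w(r)|a^{r_k}<\infty$ for all $a\in(0,1)$. The \emph{sampling value} with these parameters gives to $i\in P_k$ the amount
\[
\frac{\varphi^w_k(M,v/P)}{p_k}+\frac1{p_k}\sum_{r\in R_k}\mu_k^w(r)\,
\E\Big[v(X_r\cup i)-\frac1{p_k}\sum_{j\in P_k}v(X_r\cup j)\Big].
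\]
\end{defin}

The bracket vanishes when $P_k\subseteq X_r$, and this fails with probability at most $p_k(1-1/p_k)^{r_k}$. So the series converges absolutely. The union $P_k$ receives $\varphi_k^w(M,v/P)$ in total and, writing $\mu=\mu_k^w$,
\begin{equation}\label{diff}
g_{ij}(v)=\frac1{p_k}\sum_r\mu(r)\,\E[v(X_r\cup i)-v(X_r\cup j)].
\end{equation}
Every sampling value satisfies LIN and SAU. It also satisfies UI: a $d$-refinement maps a uniform draw from $\pi^{-1}(P_l)$ to a uniform draw from $P_l$, so the expectations do not change, while the factors $1/p_k$ in front are divided by $d$. Taking $v=u_T^*$ in (\ref{diff}) we obtain
\begin{equation}\label{series}
H(x)=x_k\sum_{r\in R_k}\mu(r)(1-x)^r\qquad(x\in D).
\end{equation}

The parameters of a sampling value are unique. For $\varphi^w$ this holds because every game on $M$ is a quotient game. For $\mu$, suppose that $\sum_r\mu(r)z^r=0$ whenever $1-z\in D$, and argue by induction on the set $J$ of infinite coordinates of $r$. Put $z_l=1$ for $l\in J$ and $0<z_l<1$ otherwise. By the induction hypothesis, only the terms whose set of infinite coordinates is exactly $J$ remain. They form a power series that vanishes at all the rational points of an open cube, so their coefficients are zero.

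\begin{theo}\label{th1}
A value for TU-games with a priori unions satisfies LIN, SAU, DWU and UI if and only if it is a sampling value with non-negative weights.
\end{theo}

\begin{proof}
For sufficiency it only remains to check DWU. Condition on $S=X_r\setminus\{i,j\}$ and on $|X_r\cap\{i,j\}|$. According as this number is 0, 1 or 2, the conditional expectation of the bracket in (\ref{diff}) is $1$, $1/2$ or $0$ times $v(S\cup i)-v(S\cup j)$. This gives DWU.

Conversely, let $g$ satisfy the four properties. For fixed $(N,P)$, the vector of the totals received by the unions is linear in $v$, and by SAU it vanishes if $v/P=0$. So it equals $\varphi(M,v/P)$ for a linear value $\varphi$, which is symmetric by SAU. Passing to a common refinement shows that $\varphi$ depends only on the profile. By Lemma \ref{basic}(b), it now suffices to fix $w$ and $k$ and find $\mu\ge0$ satisfying (\ref{series}). The summability of $\mu$ follows from (\ref{series}) by taking $x_l=0$ for $l\ne k$.

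Let $p$ run through the sequence $\nu!\,p^0$, $\nu\to\infty$. For each $x\in D$, equation (\ref{kernel}) holds eventually. We regard $\beta_p$ as a non-negative measure on $R_k$. With the usual topology on $\{0,1,\dots,\infty\}$, each slice $\{r\in R_k:r_k=a\}$ is a countable compact metrizable space. If $z_k=1/2$ and $z_l=1$ for $l\neq k$, then $\kappa_p(z,\cdot)$ is constant on this slice and tends to $2^{-a}$. By (\ref{kernel}), the mass of the slice under $\beta_p$ stays bounded. Passing to a diagonal subsequence, we may assume that $\beta_p$ converges weakly on every slice. Call the limit $\mu$.

Fix $x\in D$ and $z=1-x$. For $l\ne k$, the $l$-th factor of $\kappa_p(z,s)$ equals 1 if $z_l=1$. If $z_l<1$, it lies in $[0,z_l^{s_l}]$ and tends to $z_l^{s_l}$ for each fixed $s_l$. Hence $\kappa_p(z,s)-z^s\to0$ uniformly over the types $s$ in a given slice. As $r\mapsto z^r$ is continuous on each slice,
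\[
\sum_{s:\,s_k\le a}\beta_p(s)\kappa_p(z,s)\longrightarrow\sum_{r:\,r_k\le a}\mu(r)z^r\qquad\text{for every }a.
\]
To bound the other terms, choose a rational $z'_k\in(z_k,1)$ and put $z'_l=1$ for $l\ne k$. Comparing factors gives $\kappa_p(z,s)\le(z_k/z_k')^{s_k}\kappa_p(z',s)$. So, by (\ref{kernel}), eventually
\[
0\le\sum_{s:\,s_k>a}\beta_p(s)\kappa_p(z,s)\le\Big(\frac{z_k}{z_k'}\Big)^{a}\,\frac{H(1-z')}{1-z'_k}.
\]
Letting first $\nu$ and then $a$ tend to infinity, we obtain (\ref{series}).
\end{proof}

The values $ED^U$ and $ESD1^U$ are the sampling values with zero weights and $\varphi^w=ED$ and $\varphi^w=ESD$, respectively. By Section 2, $ESD1^U$ is the only one of the three extensions of $ESD$ that satisfies UI.

For games without unions, a sampling value is given by a single sequence $a=(a_r)_{r\ge0}$. If $X_r$ is the set of players seen in the first $r$ terms of a sequence of independent uniform draws from $N$, it reads
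\begin{equation}\label{fa}
f^a_i(N,v)=\frac1n\Big(v(N)+\sum_{r\ge0}a_r\,\E[v(X_r\cup i)-v(X_{r+1})]\Big).
\end{equation}
The value $\alpha Sh+(1-\alpha)ED$ has $t\,g_{ij}(u_T^*)=\alpha$ for $i\in T$, $j\notin T$. By (\ref{series}), it is the sampling value with $a_r=\alpha$ for all $r$. In this setting we can replace desirability by a property that directly excludes the negative bills of Table \ref{table1}.

\bigskip\noindent\textbf{Additivity (ADD).} A value $f$ for TU-games satisfies additivity if $f(N,v+v')=f(N,v)+f(N,v')$ for all games $v,v'$ on $N$.

\bigskip\noindent\textbf{Non-negativity (NN).} A value $f$ for TU-games satisfies non-negativity if $f_i(N,v)\ge0$ for all monotonic $(N,v)$ and all $i\in N$.

\begin{theo}\label{th2}
A value for TU-games satisfies ADD, NN and UI if and only if it equals $f^a$ for a sequence $a$ such that
\begin{equation}\label{ineq}
a_r\le1\quad\text{and}\quad a_r+a_{r+1}+\dots+a_{r'}\ge-1\qquad\text{for all }0\le r\le r'.
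\end{equation}
\end{theo}

\begin{proof}
Under (\ref{ineq}) we have $|a_r|\le1$, so $f^a$ is well defined and satisfies ADD and UI. A monotonic game is a non-negative combination of monotonic $\{0,1\}$-valued games with $v(N)=1$, so it suffices to prove NN for these. Given the draws, let $b$ be the first $r$ with $v(X_r\cup i)=1$ and $c$ the first $r$ with $v(X_{r+1})=1$. Both have finite expectation, and $b\le c+1$. By (\ref{fa}), $nf_i^a(N,v)$ is the expectation of a variable that equals $1+\sum_{b\le r<c}a_r$ if $b\le c$ and $1-a_c$ if $b=c+1$. This variable is non-negative.

Conversely, let $f$ satisfy ADD, NN and UI. The function $\lambda\mapsto f_i(N,\lambda u_T)$ is additive and is non-negative for $\lambda\ge0$, hence linear. So $f$ satisfies LIN, and Lemma \ref{basic} applies with $m=1$. Take $n\geq 2$, $i\in N$ and integers $0\le b,c\le n-1$ with $b\le c+1$. Let $v(S)=1$ if either $i\in S$ and $|S|>b$, or $i\notin S$ and $|S|>c$, and let $v(S)=0$ otherwise. This game is monotonic, and therefore
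\[
0\le nf_i(N,v)=v(N)+\sum_{j\ne i}f_{ij}(v)=1+\frac{n-1}{n}\sum_{s=0}^{n-2}\beta_n(s)\big(\mathbf 1_{s\ge b}-\mathbf 1_{s\ge c}\big).
\]
Thus the numbers $\frac{n-1}n\beta_n(s)$, $0\le s\le n-2$, satisfy (\ref{ineq}); in particular $|\beta_n(s)|\le2$. Along a subsequence of the factorials, $\beta_n(s)$ converges for every $s$, and the limits $a_s$ satisfy (\ref{ineq}). For rational $z\in(0,1)$ we have $\kappa_n(z,s)\to z^s$ and $0\le\kappa_n(z,s)\le\big(\frac{zn-1}{n-2}\big)^s$. Dominated convergence in (\ref{kernel}) gives $H(x)=x\sum_sa_s(1-x)^s$. Hence $f=f^a$ by Lemma \ref{basic}(b).
\end{proof}

\section{Values that are unit independent under both conventions}

In this section we add the second convention of Section 2. For a $d$-refinement $\pi:N'\to N$, define $v_\pi(S)=v(\{i\in N:\pi^{-1}(i)\subseteq S\})$.

\bigskip\noindent\textbf{Dual unit independence (DUI).} A value $g$ satisfies dual unit independence if the equalities in the definition of UI hold with $v_\pi$ in place of $v^\pi$.

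\bigskip Let $g^*(N,v,P)=g(N,v^*,P)$. Since $(v^\pi)^*=(v^*)_\pi$, the value $g$ satisfies DUI if and only if $g^*$ satisfies UI. Moreover, $g^*$ inherits each of LIN, SAU and DWU from $g$, because duality commutes with quotients and preserves the hypothesis of DWU. So DUI alone leads to the duals of the values in Section 3. We shall see that UI and DUI together are much more restrictive.

Let $g$ satisfy LIN, UI and DUI, and fix $w$ and $k$. Lemma \ref{basic}(b), applied to $g^*$, gives a second function $K:D\to\mathbb{R}$ such that
\[
K(t/p)=t_k\,g_{ij}(u_T)\qquad(i\in P_k\cap T,\ j\in P_k\setminus T).
\]
The next lemma is the key step. In its proof we locate the first point at which a certain function is non-zero, and we compare halving and then trisecting the unit with doing so in the opposite order.

\begin{lem}\label{rigid}
If $g$ satisfies LIN, UI and DUI, then for each $w$ and $k$ there is $\alpha\in\mathbb{R}$ such that $H(xe_k)=K(xe_k)=\alpha$ for all rational $x\in(0,1)$.
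\end{lem}

\begin{proof}
Write $h(x)=H(xe_k)$ and $h^*(x)=K(xe_k)$. Let $\nu=p_k$ be a multiple of $p_k^0$, and let $T\subset P_k$ have $t$ elements, $0<t<\nu$. Apply $g_{ij}$, with $i\in T$ and $j\notin T$, to the identity $u_T=\sum_{\emptyset\ne R\subseteq T}(-1)^{|R|-1}u_R^*$. Only the sets $R$ containing $i$ contribute, and $\frac tr\binom{t-1}{r-1}=\binom tr$, so
\[
h^*(t/\nu)=\sum_{r=1}^t(-1)^{r-1}\binom tr h(r/\nu).
\]
By duality the same holds with $h$ and $h^*$ interchanged. Hence, for $\varepsilon=\pm1$, the function $F=h+\varepsilon h^*$ satisfies
\begin{equation}\label{binom}
\varepsilon F(t/\nu)=\sum_{r=1}^t(-1)^{r-1}\binom tr F(r/\nu).
\end{equation}
We must prove that $F=0$ if $\varepsilon=-1$, and that $F$ is constant if $\varepsilon=1$.

Suppose not. If $\varepsilon=-1$, choose a multiple $\nu_1$ of $p_k^0$ such that $F(r/\nu_1)\ne0$ for some $r$. If $\varepsilon=1$, choose it so that $r\mapsto F(r/\nu_1)$ is not constant, and replace $F$ by $F-F(1/\nu_1)$; this is allowed since constants then satisfy (\ref{binom}). For a multiple $\nu$ of $\nu_1$, let $\rho=\rho(\nu)$ be the least $r\geq 1$ with $F(r/\nu)\ne0$, and put
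\[
y_u=y_u(\nu)=F\big((\rho+u)/\nu\big).
\]
This is defined for $0\le u<\nu/\nu_1$, because $\rho\le\nu-\nu/\nu_1$. When $(-1)^t=\varepsilon$, equation (\ref{binom}) can be rewritten as
\[
2F(t/\nu)=\sum_{u=1}^{t-1}(-1)^{u-1}\binom tu F\big((t-u)/\nu\big).
\]
Thus $(-1)^\rho=-\varepsilon$. Taking $t=\rho+1$ and then $t=\rho+3$, we get
\begin{align}
y_1&=\frac{\rho+1}2\,y_0 &&(\nu\ge2\nu_1),\label{y1}\\
y_3&=\frac{\rho+3}2\Big(y_2-\frac{(\rho+1)(\rho+2)}{12}\,y_0\Big)&&(\nu\ge4\nu_1).\label{y3}
\end{align}
One of any three consecutive integers is a multiple of 3. So, if $y_0(3\nu)$, $y_1(3\nu)$ and $y_2(3\nu)$ are all non-zero, then
\begin{equation}\label{three}
0\le3\rho(\nu)-\rho(3\nu)\le2.
\end{equation}
Now consider the two cases.

\begin{itemize}
\item Let $\varepsilon=-1$. Then $\rho$ is always even, so $\rho(2\nu)=2\rho(\nu)$ and $y_0(2\nu)=y_0(\nu)$. From now on let $\nu$ be a multiple of $4\nu_1$, so that 8 divides $\rho(\nu)$. Using $y_2(\nu)=y_1(\nu/2)$, (\ref{y1}) and (\ref{y3}), we find
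\[
y_2=\frac{\rho+2}4\,y_0,\qquad y_3=-\frac{(\rho+3)(\rho+2)(\rho-2)}{24}\,y_0.
\]
These formulas also hold for $3\nu$. Hence (\ref{three}) applies, and divisibility by 8 gives $\rho(3\nu)=3\rho(\nu)$. It follows that $y_0(3\nu)=y_0(\nu)$ and $y_3(3\nu)=y_1(\nu)$. By (\ref{y1}) these two numbers have the same sign, whereas by the last display they have opposite signs. This is a contradiction.

\item Let $\varepsilon=1$. Then $\rho$ is always odd and $y_1(2\nu)\ne0$. Consequently
\begin{equation}\label{double}
\rho(2\nu)=2\rho(\nu)-1,\qquad y_0(\nu)=y_1(2\nu)=\rho(\nu)\,y_0(2\nu).
\end{equation}
From now on let $\nu$ be a multiple of $4\nu_1$, so that $\rho(\nu)\equiv1\pmod 8$. We have $y_3(\nu)=y_1(\nu/2)=\frac{\rho+3}4\,y_1(\nu)$, and then (\ref{y1}) and (\ref{y3}) give
\[
y_2=\frac{(\rho+1)(\rho+5)}{12}\,y_0.
\]
This also holds for $3\nu$, so (\ref{three}) applies. The congruence modulo 8 yields
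\begin{equation}\label{triple}
\rho(3\nu)=3\rho-2,\qquad y_0(\nu)=y_2(3\nu)=\frac{(3\rho-1)(\rho+1)}4\,y_0(3\nu),
\end{equation}
where $\rho=\rho(\nu)$. Now use (\ref{double}) and (\ref{triple}) to go from $\nu$ to $6\nu$, first through $2\nu$ and then through $3\nu$:
\[
\rho^2(3\rho-2)=\frac{y_0(\nu)}{y_0(6\nu)}=\frac{(3\rho-1)(\rho+1)}4\,(3\rho-2).
\]
This forces $(\rho-1)^2=0$. But $\rho(4\nu_1)-1=4(\rho(\nu_1)-1)>0$, because $F(1/\nu_1)=0$. This is again a contradiction.
\end{itemize}
\end{proof}

\begin{theo}\label{th3}
A value for TU-games satisfies LIN, UI and DUI if and only if it equals $\alpha Sh+(1-\alpha)ED$ for some $\alpha\in\mathbb{R}$ that does not depend on the player set. It satisfies ADD, NN, UI and DUI if and only if it has this form with $\alpha\in[0,1]$.
\end{theo}

\begin{proof}
The value $\alpha Sh+(1-\alpha)ED$ is a sampling value and equals its own dual, so it satisfies LIN, UI and DUI. Conversely, for $m=1$, Lemma \ref{rigid} says that $H$ is a constant $\alpha$, and $H$ determines the value by Lemma \ref{basic}(b). The second statement follows from the first and Theorem \ref{th2}, because the constant sequence $\alpha$ satisfies (\ref{ineq}) exactly when $0\le\alpha\le1$.
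\end{proof}

With several unions there is more freedom, since the division within a union may depend on what the others do. For disjoint sets $B,C\subseteq M\setminus k$, define a game on $P_k\cup P_C$ by
\[
v^k_{B,C}(S)=v(S\cup P_B)-v(P_B).
\]
In this game the unions in $B$ have already joined, the members of the unions in $C$ bargain on an equal footing with those of $P_k$, and the remaining unions are absent. There are $3^{m-1}$ such pairs $(B,C)$.

\begin{defin}\label{block}
For each profile $w$, choose a linear and symmetric value $\varphi^w$ for the games on $M$ and, for each $k\in M$, numbers $\lambda_k^w(B,C)\ge0$. The \emph{block value} with these parameters gives to $i\in P_k$ the amount
\[
\frac{\varphi_k^w(M,v/P)}{p_k}+\sum_{B,C}\lambda_k^w(B,C)\Big(Sh_i(v^k_{B,C})-\frac1{p_k}\sum_{j\in P_k}Sh_j(v^k_{B,C})\Big).
\]
\end{defin}

Both $ED^U$ and $ESD1^U$ are block values with $\lambda=0$. The Owen value has $\varphi^w=Sh$ and $\lambda_k^w(B,\emptyset)=|B|!\,(m-1-|B|)!/m!$. The two-step Shapley value of Kamijo (2009) has $\varphi^w=Sh$ and $\lambda_k^w(\emptyset,\emptyset)=1$. In both cases the other coefficients are zero.

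To characterize the block values we need a fact about the coupon collector's problem. It is a local form of the limit law of Erd\H{o}s and R\'enyi (1961), and we prove it for completeness. For integers $0\le t\le q$, let $\tau(t,q)$ be the number of uniform draws with replacement from $q$ objects that are needed to see $t$ prescribed ones, with $\tau(0,q)=0$.

\begin{lem}\label{coupon}
Let $t\le q$ and $t'\le q'$ vary along a sequence so that $t,t'\to\infty$, $q'/q\to1$ and $(q'/q)\log t'-\log t\to0$. Then the total variation distance between the laws of $\tau(t,q)$ and $\tau(t',q')$ tends to zero.
\end{lem}

\begin{proof}
By inclusion and exclusion,
\[
q\,\Prob(\tau(t,q)=r+1)=\sum_{u=0}^{t-1}(-1)^u\,t\binom{t-1}u\Big(1-\frac{u+1}q\Big)^r.
\]
Suppose that $r/q-\log t\to y\in\mathbb{R}$. Then $r/q^2\to0$, so the $u$-th term tends to $(-1)^ue^{-(u+1)y}/u!$. Its absolute value is at most $(te^{-r/q})^{u+1}/u!$. Hence the sum tends to $\gamma(y)=e^{-y}\exp(-e^{-y})$.

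Now put $r(y)=\lfloor q(\log t+y)\rfloor$. The hypotheses imply that $r(y)/q'-\log t'\to y$. Thus the two probability densities
\[
y\mapsto q\,\Prob(\tau(t,q)=r(y)+1),\qquad y\mapsto q\,\Prob(\tau(t',q')=r(y)+1)
\]
converge pointwise to the probability density $\gamma$. By Scheff\'e's lemma they converge in $L^1$. Their $L^1$ distance is twice the total variation distance in the statement.
\end{proof}

\begin{theo}\label{th4}
A value for TU-games with a priori unions satisfies LIN, SAU, DWU, UI and DUI if and only if it is a block value. Its parameters are unique.
\end{theo}

\begin{proof}
A block value clearly satisfies LIN and SAU, and it satisfies DWU because $Sh$ does. The operation $v\mapsto v^k_{B,C}$ commutes with both kinds of refinement, and both preserve the profile and the quotient game. Since $Sh$ satisfies UI and DUI, so does every block value.

Next we compute the function $H$ of a block value. Let $T$ meet $P_k$. The game $(u_T^*)^k_{B,C}$ is zero if $T$ meets $P_B$, and it is the dual unanimity game of $T\cap(P_k\cup P_C)$ otherwise. Writing $t_B=\sum_{l\in B}t_l$ and $\lambda=\lambda_k^w$, we get
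\begin{equation}\label{Hblock}
H(t/p)=\sum_{B,C:\ t_B=0}\lambda(B,C)\frac{t_k}{t_k+t_C}=t_k\sum_{B,C}\lambda(B,C)\int(1-y)^{t-e_k}\,d\sigma_{B,C}(y).
\end{equation}
Here $\sigma_{B,C}$ is the law of the point of $[0,1]^M$ whose coordinates are $1$ on $B$, $U$ on $C\cup k$ and $0$ elsewhere, with $U$ uniform on $(0,1)$. Thus $H$ determines all the moments of the measure $\sum\lambda(B,C)\sigma_{B,C}$, and hence the measure itself. The laws $\sigma_{B,C}$ are mutually singular, so $\lambda$ is unique. The value $\varphi^w$ is determined by the totals of the unions.

Conversely, let $g$ satisfy the five properties. By Theorem \ref{th1} it is a sampling value with non-negative weights, so the totals of the unions have the required form. Fix $w$ and $k$. By Lemma \ref{basic}(b), it suffices to prove (\ref{Hblock}) for some $\lambda\ge0$. We do this in three steps.

\medskip\noindent\emph{Step 1: if $x\in D$ and $cx\in D$, then $K(cx)=K(x)$ and $H(cx)=H(x)$.}
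Let $\mu=\mu_k^w$, and take $\alpha$ from Lemma \ref{rigid}. By (\ref{series}), $\sum_r\mu(r)a^{r_k}=\alpha/(1-a)$ for all rational $a\in(0,1)$. So $\mu$ gives mass $\alpha$ to every slice on which $r_k$ is fixed.

Take $T$ of type $t$ with $t/p=x$, and take $i\in P_k\cap T$ and $j\in P_k\setminus T$. By (\ref{diff}),
\[
K(x)=x_k\sum_r\mu(r)\,\Prob(T\setminus X_r=\{i\}).
\]
Let $\tau_l=\tau(t_l,p_l)$, $l\in M$, be independent. For $l\ne k$, the probability that $T\cap P_l\subseteq X_r$ is $\Prob(\tau_l\le r_l)$. Also, $x_k$ times the probability that $(T\cap P_k)\setminus X_r=\{i\}$ is $\Prob(\tau_k=r_k+1)$. Therefore
\begin{equation}\label{Phi}
K(x)=\E\,\Phi(\tau),\qquad \Phi(\tau)=\mu\{r: r_k=\tau_k-1,\ r_l\ge\tau_l\text{ for all }l\ne k\}.
\end{equation}
The function $\Phi$ takes values in $[0,\alpha]$ and depends on neither $x$ nor $p$.

Choose a size vector $p^1$ of profile $w$ such that all the numbers $x_lp^1_l$ and $cx_lp_l^1$ are integers. For a large integer $\nu$, put
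\[
\nu'=\Big\lfloor\nu\Big(1-\frac{\log c}{\log\nu}\Big)\Big\rfloor,\quad p=\nu p^1,\quad p'=\nu'p^1,\quad t_l=x_lp_l,\quad t_l'=cx_lp'_l.
\]
Write $\nu'/\nu=1+\delta$, so that $\delta\log\nu\to-\log c$ as $\nu\to\infty$. If $x_l>0$, then $\log t_l=\log\nu+O(1)$, and
\[
\frac{p_l'}{p_l}\log t_l'-\log t_l=\delta\log t_l+(1+\delta)\big(\log c+\log(1+\delta)\big)\longrightarrow0.
\]
If $x_l=0$, then $t_l=t_l'=0$. By Lemma \ref{coupon} and independence, the total variation distance between the laws of $(\tau(t_l,p_l))_l$ and $(\tau(t'_l,p'_l))_l$ tends to zero. By (\ref{Phi}), the expectations of the bounded function $\Phi$ under these laws are $K(x)$ and $K(cx)$ for every large $\nu$. Hence $K(x)=K(cx)$. The same argument applied to $g^*$ gives $H(x)=H(cx)$.

\medskip\noindent\emph{Step 2: one random vector represents both $H$ and $K$.}
Taking $v=u_{\{i\}}$ in Lemma \ref{basic}(a) gives $\sum_s\beta_p(s)/p_k=\alpha$. If $\alpha=0$, then all the $\beta_p$ vanish and (\ref{Hblock}) holds with $\lambda=0$. Otherwise, consider the probability measure on $[0,1]^M$ with mass $\beta_p(s)/(\alpha p_k)$ at $s/p$. Along some sequence of size vectors tending to infinity, these measures converge weakly to the law of a random vector $Y$.

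Fix a non-negative integer vector $t$ with $t_k\ge1$, and let $T$ have type $t$. As $p$ grows, we have uniformly in $s$
\[
\Delta_s(u_T)=(s/p)^{t-e_k}+o(1),\qquad\Delta_s(u_T^*)=(1-s/p)^{t-e_k}+o(1).
\]
By Step 1, $K(t/p)$ and $H(t/p)$ do not depend on $p$. So, for every $p$ of profile $w$ with $t/p\in D$,
\begin{equation}\label{moments}
K(t/p)=\alpha t_k\,\E[Y^{t-e_k}],\qquad H(t/p)=\alpha t_k\,\E[(1-Y)^{t-e_k}].
\end{equation}

\medskip\noindent\emph{Step 3: the law of $Y$ is a mixture of the laws $\sigma_{B,C}$.}
Put $U=Y_k$, and let $Y^{(d)}$ be the vector of the $d$-th powers of the coordinates of $Y$. Replacing $(t,p)$ by $(dt,dp)$ in the first equation of (\ref{moments}) shows that, for all integers $d\ge1$,
\begin{equation}\label{tilt}
\E\big[d\,U^{d-1}\chi(Y^{(d)})\big]=\E[\chi(Y)]
\end{equation}
for every monomial $\chi$. A finite measure on a cube is determined by its moments, so (\ref{tilt}) holds for every bounded Borel function $\chi$. Taking $\chi=1$ shows that $U$ is uniform on $(0,1)$.

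Define random vectors $\Theta$ and $\Theta'$ in $[0,\infty]^{M\setminus k}$ by
\[
\Theta_l=\frac{\log Y_l}{\log U},\qquad\Theta'_l=\frac{\log(1-Y_l)}{\log(1-U)}.
\]
The vector $\Theta$ does not change when $Y$ is replaced by $Y^{(d)}$. So (\ref{tilt}) gives $\E[U^{d-1}\mathbf 1_{\Theta\in A}]=\E[U^{d-1}]\,\Prob(\Theta\in A)$ for all $d$ and all Borel sets $A$. This implies that $\Theta$ is independent of $U$. In the same way, the second equation of (\ref{moments}) implies that $\Theta'$ is independent of $U$.

Now $\Theta_l'=\psi(U,\Theta_l)$, where
\[
\psi(u,\theta)=\frac{\log(1-u^\theta)}{\log(1-u)},\qquad\psi(u,0)=\infty,\qquad\psi(u,\infty)=0.
\]
For $0<\theta<\infty$ we have $\psi(u,\theta)\to1$ as $u\to1$. Conditioning on $U>1-\eta$ and using both independence properties, we see that $\Theta_l'$ has the same law as $\psi(1-\eta U,\Theta_l)$ for every $\eta\in(0,1)$. Letting $\eta\to0$, we conclude that $\Theta'_l\in\{0,1,\infty\}$ almost surely.

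These three cases mean that $Y_l=0$, $Y_l=U$ and $Y_l=1$, respectively. The random sets $B=\{l:\Theta_l'=\infty\}$ and $C=\{l:\Theta_l'=1\}$ are functions of $\Theta'$, so the pair $(B,C)$ is independent of $U$. Thus the law of $Y$ is a mixture of the $\sigma_{B,C}$. By (\ref{moments}), equation (\ref{Hblock}) holds with $\lambda$ equal to $\alpha$ times the mixing probabilities.
\end{proof}

\section{Concluding remarks}

We close with some comments on the results.

\medskip a) The quotient game property requires the total of each union to equal what it gets in the quotient game with singleton unions. It is neither sufficient nor necessary for UI. Indeed, $ESD2^U$ has this property (Alonso-Meijide et al., 2020) and its bills can diverge, as we saw in Section 2. On the other hand, the value $v(N)/n$, which ignores the unions, satisfies UI and not the quotient game property.

b) The procedure of Section 2 requires integer quotas $q_i$. For the values $f^a$ this restriction can be removed. With $\omega_i=q_i/\sum_jq_j$, owner $i$ pays
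\[
\omega_i\Big(v(N)+\sum_{r\ge0}a_r\,\E[v(X_r\cup i)-v(X_{r+1})]\Big),
\]
where the owners are now drawn with probabilities $\omega$. This expression makes sense for all positive real quotas.

c) The sequence $a=(1,0,0,\dots)$ gives a unit independent substitute for $ESD$. It uses the same data, and it charges $\omega_i\big(v(N)+v(i)-\sum_j\omega_jv(j)\big)$. By Theorem \ref{th2} its bills are non-negative in monotonic games. In the elevator problem they are 36 on the first floor, 21.82 and 19.64 on the second, and 14.18 for each apartment on the third.

d) A value with $g^*=g$ that satisfies UI also satisfies DUI. Hence Theorem \ref{th3} remains true with self-duality in place of DUI.

e) Theorem \ref{th3} does not need desirability, whereas our proof of Theorem \ref{th4} does. We do not know whether, for $m\ge2$, every value satisfying LIN, SAU, UI and DUI has the form of Definition \ref{block} with coefficients of arbitrary sign.

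f) No property can be dropped from any of our characterizations; see the Appendix.

\section*{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abe T (2026). Measuring concentration of power in approval voting games. arXiv:2606.05655.

Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688. arXiv:2401.16918.

Besner M (2018). Player splitting, players merging, the Shapley set value and the Harsanyi set value. MPRA Paper 87125.

Casajus A (2012). Solidarity and fair taxation in TU games. Working Paper 111, Faculty of Economics and Management Science, Universit\"at Leipzig.

Casajus A, Huettner F (2013). Null players, solidarity, and the egalitarian Shapley values. Journal of Mathematical Economics 49, 58-61.

Casajus A, Huettner F (2014). Weakly monotonic solutions for cooperative games. Journal of Economic Theory 154, 162-172.

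Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.

Dubey P, Neyman A, Weber RJ (1981). Value theory without efficiency. Mathematics of Operations Research 6, 122-128.

Erd\H{o}s P, R\'enyi A (1961). On a classical problem of probability theory. Publications of the Mathematical Institute of the Hungarian Academy of Sciences 6, 215-220.

Gon\c{c}alves-Dosantos JC, Mart\'{\i}nez R, S\'anchez-Soriano J (2026). Null player neutrality in TU-games: Egalitarian and Shapley solutions. arXiv:2605.20113.

Haimanko O (2000). Partially symmetric values. Mathematics of Operations Research 25, 573-590.

Han D, Wooldridge M, Rogers A, Ohrimenko O, Tschiatschek S (2020). Replication-robust payoff-allocation for machine learning data markets. arXiv:2006.14583.

Joosten R (1996). Dynamics, equilibria and values. PhD thesis, Maastricht University.

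Kalai E, Samet D (1987). On weighted Shapley values. International Journal of Game Theory 16, 205-222.

Kamijo Y (2009). A two-step Shapley value for cooperative games with coalition structures. International Game Theory Review 11, 207-214.

Knudsen PH, {\O}sterdal LP (2012). Merging and splitting in cooperative games: some (im)possibility results. International Journal of Game Theory 41, 763-774.

Levin E, Chandrasekaran V (2025). Any-dimensional polynomial optimization via de Finetti theorems. arXiv:2507.15632.

Malawski M (2013). ``Procedural'' values for cooperative games. International Journal of Game Theory 42, 305-324.

Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

Radzik T, Driessen T (2013). On a family of values for TU-games generalizing the Shapley value. Mathematical Social Sciences 65, 105-111.

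Ruiz LM, Valenciano F, Zarzuelo JM (1998). The family of least square values for transferable utility games. Games and Economic Behavior 24, 109-130.

Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.

van den Brink R, Funaki Y, Ju Y (2013). Reconciling marginalism with egalitarianism: consistency, monotonicity, and implementation of egalitarian Shapley values. Social Choice and Welfare 40, 693-714.

}

\section*{Appendix}

Let $Ow$ denote the Owen value.

\medskip\noindent a) Independence of the properties of Theorems \ref{th1} and \ref{th4}:

\begin{itemize}
\item The value $g^1$ that equals $ED^U$ if $v(N)\le1$ and $Ow$ otherwise satisfies SAU, DWU, UI and DUI, but not LIN.

\item $g^2_i=v(N)/n$ satisfies LIN, DWU, UI and DUI, but not SAU.

\item $g^3=2ED^U-Ow$ satisfies LIN, SAU, UI and DUI, but not DWU.

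\item $g^4_i=ED^U_i+\frac1{p_k}\big(v(i)-\frac1{p_k}\sum_{j\in P_k}v(j)\big)$ is a sampling value with non-negative weights, so it satisfies LIN, SAU, DWU and UI. It does not satisfy DUI, because all the singletons have worth zero in $v_\pi$ when $d\ge2$.

\item $g^5=(g^4)^*$ satisfies LIN, SAU, DWU and DUI, but not UI.
\end{itemize}

\noindent b) Independence of the properties of Theorems \ref{th2} and \ref{th3}. We restrict the values above to $m=1$.

\begin{itemize}
\item $g^1$ satisfies NN, UI and DUI, but neither ADD nor LIN.

\item $g^3=f^{(-1,-1,\dots)}$ satisfies LIN, UI and DUI, but not NN, by Theorem \ref{th2}.

\item $g^4=f^{(1,0,0,\dots)}$ satisfies LIN, NN and UI, but not DUI.

\item $g^5$ satisfies LIN and DUI, and also NN since the dual of a monotonic game is monotonic. It does not satisfy UI.
\end{itemize}

\end{document}
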